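# The Optimal Sparsity–Coherence Tradeoff in Noisy Short-and-Sparse Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to estimate a length-$p$ kernel of shift coherence $\mu$ from its noisy convolution with a Bernoulli–Gaussian signal of rate $\theta$. Up to lower-order terms in the exponent, the worst-case signal length is
$$p^{\gamma},\qquad \gamma=\frac{\log(\theta p)}{\log(1/\mu)}.$$
An algorithm whose running time is linear in the signal length and polynomial in $p$ attains this exponent. No estimator improves on it, even when the noise is smaller than every power of $1/p$. Thus, ignoring logarithms, the kernel can be learned from polynomially many samples exactly when $\theta p\le\mu^{-O(1)}$. The sparse signal has a lower threshold, which we locate at $\theta p\approx\mu^{-2}$. The guarantee of Kuo, Zhang, Lau and Wright required $\theta p\lesssim\mu^{-1/2}$ and no noise. With no coherence assumption, the required length is $p^{\Theta(\log\theta p)}$ once $\theta p$ exceeds a power of $\log p$, while smooth blur kernels can be learned to any fixed accuracy in polynomial time.

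## 1 Introduction

Spike sorting, microscopy and image deblurring all involve data made of many overlapping copies of one unknown waveform. Two quantities govern how hard it is to extract that waveform. One is the number of copies that overlap at a typical location. The other is how closely the waveform resembles its own translates.

Kuo, Zhang, Lau and Wright [KZLW19] proved that these two quantities can be traded against each other. Their method recovers a length-$p$ kernel of shift coherence $\mu$ from noiseless data when the sparsity rate satisfies $\theta\lesssim 1/(p\sqrt\mu+\sqrt p)$. They expected this condition to be suboptimal and asked for the optimal tradeoff. They also named highly coherent kernels, such as Gaussian blurs, as the main case that their method misses.

A sufficient condition for one method does not show that the problem itself has a tradeoff. We study this question for all estimators that tolerate a small amount of noise.

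**Problem 1.1 (Noisy short-and-sparse deconvolution).** From $y=a_0*x_0+\sigma z\in\mathbb R^n$, with $a_0$ short, $x_0$ sparse and $z$ white noise, estimate $a_0$ and $x_0$ up to a signed shift.

We show that the tradeoff is intrinsic and find its form. The lower bound comes from pairs of incoherent kernels whose outputs have nearly identical cumulants up to order about $\log p/\log(1/\mu)$. The upper bound comes from a spectral algorithm that uses one cumulant tensor of essentially that order.

**Organization of this paper.** Section 2 fixes the model. Section 3 states the results and compares them with earlier work. Sections 4 and 5 develop the lower bound and the algorithm, and Section 6 discusses limitations. The appendices contain the remaining proofs.

## 2 Formulation and Assumptions

### 2.1 Analysis Setting

**Signal model.** We observe
$$y=a_0*x_0+\sigma z\in\mathbb R^n,$$
where the convolution is cyclic and $a_0$ is a unit vector supported on $\{0,\dots,p-1\}$. The entries of $x_0$ are $\omega_\ell g_\ell$, with $\omega_\ell\sim\mathrm{Ber}(\theta)$ and $g_\ell\sim\mathcal N(0,1)$. The noise is $z\sim\mathcal N(0,I)$. All these variables are independent.

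**Shift coherence.** Let $s_\ell$ denote the shift by $\ell$, and put $r_\ell=\langle a_0,s_\ell a_0\rangle$. As in [KZLW19], the shift coherence of $a_0$ is $\max_{\ell\ne0}|r_\ell|$. We write $\mathcal A(\mu)$ for the set of kernels with shift coherence at most $\mu$.

**Parameter range.** Throughout, $p$ exceeds an absolute constant and
$$\tfrac1p\le\theta\le\tfrac12,\qquad \tfrac1p\le\mu\le\tfrac12,\qquad 0\le\sigma^2\le\theta,\qquad n\ge 6p .$$
The noise may therefore be as strong as the signal. We set
$$K=\theta p,\qquad L=\log p,\qquad \gamma=\frac{\log K}{\log(1/\mu)},\qquad \nu=\frac{\log L}{\log(1/\mu)} .$$
Here $K$ is the mean number of overlapping copies of the kernel, and $\nu$ measures the effect of logarithmic factors. The lower bounds need only a trace of noise:
$$\sigma\ge e^{-L^3}.\tag{N}$$

**Required signal length.** Viewing kernels as sequences on $\mathbb Z$, let $\operatorname{dist}(a,a')=\min_{\ell,\pm}\|a\pm s_\ell a'\|_2$. Define $n^\star$ to be the least $n\ge6p$ for which some estimator satisfies
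$$\mathbb P\big[\operatorname{dist}(\widehat a,a_0)\le\tfrac13\big]\ge\tfrac23\qquad\text{for every }a_0\in\mathcal A(\mu).$$
The estimator may know $p,\theta,\mu,\sigma$ and use unlimited computation.

### 2.2 Cumulants and Shifts

Consider the integer intervals
$$W_0=[-(p-1),\,2(p-1)],\qquad W=[-2(p-1),\,3(p-1)].$$
Let $u_\ell$ be the restriction of $s_\ell a_0$ to $W$. Every shift with $|\ell|<p$ lies inside $W_0$, and every shift that meets $W_0$ lies inside $W$. For $k\ge3$, the $k$-th cumulant tensor of $y|_W$ is $\kappa_kT$, where $\kappa_k$ is the $k$-th cumulant of an entry of $x_0$ and
$$T=\sum_\ell u_\ell^{\otimes k}.$$

This tensor suggests the exponent $\gamma$. We have $\langle T,u_0^{\otimes k}\rangle=1+\sum_{\ell\ne0}r_\ell^k$, so distinct shifts stop interfering once $p\mu^k\ll1$. Estimating $T$ takes about $K^k$ samples. At $k=\log p/\log(1/\mu)$, this number is $p^\gamma$.

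## 3 Main Results: Limits and Algorithms

### 3.1 The Optimal Tradeoff

**Theorem 3.1 (Main Theorem).** *Under* (N),
$$\frac{\gamma-2-20\nu}{\min\{1+2\nu,\,40\}}-2\;\le\;\frac{\log n^\star}{\log p}\;\le\;\gamma+9\nu+25 .$$

**Proof.** The lower bound is derived at the end of Section 4. The upper bound follows from Theorem 3.3. ∎

The theorem has four immediate consequences.

- If $\mu\le1/\log p$, then $n^\star$ is polynomial in $p$ if and only if $\theta p\le\mu^{-O(1)}$.
- If $\nu\to0$ and $\gamma\to\infty$, then $n^\star=p^{(1+o(1))\gamma}$.
- If $\mu=p^{-\alpha}$ for a fixed $\alpha>0$, then $n^\star=p^{\gamma+O(1)}$ as $p\to\infty$, with an absolute implied constant. Polynomial length then suffices for every $\theta\le1/2$.
- If $\mu$ is constant and $\theta p\ge\log^{40}p$, then $n^\star=p^{\Theta(\log\theta p)}$.

The sparse signal becomes unrecoverable before the kernel does. Up to logarithms, its threshold is $\theta\approx1/(p\mu^2)$.

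**Theorem 3.2 (Threshold for the sparse signal).**

(a) *Let $a_0\in\mathcal A(\mu)$ and $n\ge p^{\gamma+9\nu+26}$. In time $np^{C}$ one can compute $\widehat x$ such that, with probability at least $0.9$, some signed shift $x'$ of $x_0$ satisfies*
$$\operatorname{supp}\widehat x\subseteq\operatorname{supp}x',\qquad \|\widehat x-x'\|_\infty\le C\big(\sqrt{\theta p\mu^2}\,\log n+\sigma\sqrt{\log n}\big).$$

(b) *Assume* (N) *and $\theta p\mu^2\ge L^7$. There is a kernel $a_0\in\mathcal A(\mu)$ such that, for every $n$ and every estimator $\widehat x$, even one that is given $a_0$ and the support of $x_0$,*
$$\mathbb P\Big[\min_{\ell,\pm}\|\widehat x\pm s_\ell x_0\|_2^2\le\tfrac12\theta n\Big]\le\frac1n .$$

**Proof.** See Appendix E. ∎

If $\theta p\mu^2=o(L^{-2})$ and $\sigma^2=o(L^{-1})$, part (a) gives vanishing error at polynomial length. In part (b), the error is half of the expected energy of $x_0$.

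### 3.2 Provable Algorithm

The results of this subsection do not use (N), and the algorithm does not need to know $\sigma$. Running times count arithmetic operations, and symmetric eigenproblems are treated as solvable in polynomial time.

**Theorem 3.3 (Main Algorithmic Theorem).** *Let $a_0\in\mathcal A(\mu)$, $0<\varepsilon\le1/2$ and*
$$n\ge p^{\gamma+9\nu+24}\,\varepsilon^{-2}.$$
*Algorithm 1 runs in time $np^C\log(1/\varepsilon)$. With probability at least $0.95$, its output satisfies $\operatorname{dist}(\widehat a,a_0)\le\varepsilon$.*

**Proof.** See Section 5.3. ∎

The first stage of the algorithm needs no incoherence.

**Theorem 3.4 (Coherent kernels).** *Let $0<\varepsilon\le1/2$. With suitable parameters, the selection stage of Algorithm 1 achieves $\operatorname{dist}(\widehat a,a_0)\le\varepsilon$ with probability at least $0.95$ in each of the following cases.*

(a) *The kernel is arbitrary and $n\ge p^{C\varepsilon^{-2}\log(KL/\varepsilon)}$. The running time is $np^{C/\varepsilon^2}$.*

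(b) *The kernel satisfies $\|a_0\|_1^2\,\|a_0-s_1a_0\|_2\le B$, and $n\ge p^{C(B,\varepsilon)}$. The running time is $np^{C(B,\varepsilon)}$.*

**Proof.** See Appendix D.3. ∎

For fixed $\varepsilon\le1/3$ and $K\ge L^{40}$, Theorem 3.1 with $\mu=1/2$ shows that the exponent in (a) has the optimal order under (N).

Part (b) covers blur kernels. A smooth bump of width $s$ has $\|a_0\|_1^2\asymp s$ and $\|a_0-s_1a_0\|_2\asymp1/s$. Thus $B$ stays bounded while the coherence tends to one. An example is a Gaussian of any width, truncated where it has fallen below $1/p$ of its peak.

### 3.3 Relationship to the Literature

**Algorithmic theory for sparse deconvolution.** The guarantee of [KZLW19] lies in the range $\gamma\le1/2$, and it also requires truncated shifts to be incoherent. For a generic kernel it allows $\theta\lesssim p^{-3/4}$. The approximate guarantee of [ZKW18] allows $\theta\lesssim p^{-2/3}$. Theorem 3.3 allows $\theta=1/2$ for such kernels.

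The tradeoff is examined experimentally in [LQK+19]. The convex method of [SD21] assumes an invertible filter and an initial approximation to it. Multichannel results such as [SC19] also assume invertibility. We know of no earlier lower bound in terms of $\theta$ and $\mu$. Unlike [KZLW19], we obtain stable estimates and do not claim exact recovery.

**Cumulants and recovery up to shifts.** Identifying a filter from higher-order cumulants is classical [LR82]; see [TZHW26] for recent work. In multi-reference alignment, [BRW17] derives lower bounds from signals with special Fourier supports and matching moments. Our construction shares that idea. Their bounds concern large noise, as does the theory of multi-target detection [ABBE25]. In our setting the noise is negligible, and the overlapping copies of the kernel hide the information.

**Tensor decomposition.** The sum-of-squares algorithms of [BKS15, MSS16] decompose tensors of logarithmic order with general or separated components, and Theorem 3.4(a) is close in spirit to them. We borrow their ideas of polynomial reweighting and Gaussian contraction. The algorithms of [MSS16] take time polynomial in $p^k$ and leave the constant in the order $k$ unspecified. Reaching the exponent $\gamma$ requires leading constant one, and our running time requires avoiding the full tensor.

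We also use Good's formula for cumulants [Goo75], the random features of [KK12], and an eigenproblem of the kind introduced in [Las11]. Our refinement is a tensor power iteration with the interference subtracted, in the spirit of [AGJ14].

**Sets without short additive relations.** Our frequency sets descend from those of Bose and Chowla [BC62], whose Fourier coefficients are controlled by Katz's estimate [Kat89]. They are function-field analogues of sets built from arguments of Gaussian primes [CT15]. We need two further properties: signed sums must stay away from zero, and the Fourier coefficients must stay small beyond the period of the group.

### 3.4 Notations

The letters $C,c$ denote positive absolute constants unless defined otherwise. We write $\|f\|_{\mathbb T}$ for the distance from $f$ to $\mathbb Z$, and $\widehat w(f)=\sum_tw_te^{-2\pi\mathrm ift}$ for the Fourier transform of a sequence $w$. The circulant matrix of $a$ is $C_a$. Total variation distance is $\mathrm{TV}$, and $\|\cdot\|_F$ is the Euclidean norm of an array. The map $P_{\mathbb S}$ normalizes a vector, and $P_W$ restricts it to $W$. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear.

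## 4 Kernels That Cannot Be Told Apart

### 4.1 Narrow Bands without Short Relations

Set $d=\lceil L^5\rceil$ and $b=\lfloor p/d\rfloor$. Let $w$ be the $d$-fold convolution of the uniform distribution on $\{0,\dots,b-1\}$. It is supported in $\{0,\dots,p-1\}$ and satisfies
$$\|w\|_2^2\ge1/p,\qquad |\widehat w|\le1,\qquad |\widehat w(f)|\le2^{-d}\ \text{ if }\|f\|_{\mathbb T}\ge1/b.\tag{4.1}$$
Given frequencies $f_1,\dots,f_m$ and phases $\phi\in[-\pi,\pi]^m$, define
$$a^\phi_t=\sqrt{\frac2m}\,\frac{w_t}{\|w\|_2}\sum_{j=1}^m\cos(2\pi f_jt+\phi_j).\tag{4.2}$$
The spectrum of this kernel is concentrated on $2m$ narrow bands. A cumulant of order $k$ can detect the phases only through $k$ frequencies in these bands that sum to zero. We choose the bands so that all such sums are trivial.

**Definition 4.1.** Let $k$ be even, with $2\le k\le2L$, and let $m\ge32\log(8p)$. Frequencies $f_1,\dots,f_m$ form a *$(k,\mu)$-design* if:

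- **(F1)** $\|\sum_jc_jf_j\|_{\mathbb T}\ge k/b$ for every nonzero $c\in\mathbb Z^m$ with $\|c\|_1\le k$.
- **(F2)** $|\frac1m\sum_j\cos(2\pi\ell f_j)|\le\mu/2$ for every integer $0<\ell<p$.

**Lemma 4.2 (Designs of nearly maximal order).** *Let*
$$k_0=\frac{L-6\log L}{\min\{1+2\nu,40\}\,\log(1/\mu)}.$$
*For every even $k\in[2,k_0]$ there is a $(k,\mu)$-design with $m\le L^3/\mu^2$.*

**Proof.** See Appendix B. ∎

For small $\mu$, a union bound over random frequencies reaches only about half of this order. The sharp constant comes from an algebraic construction.

### 4.2 From Matching Cumulants to Total Variation

Changing the phases rotates the part of $x_0$ that lies in the bands. The next lemma shows that such a rotation is nearly invisible when the bands have far fewer dimensions than $x_0$ has nonzero entries.

**Lemma 4.3 (Invisible rotations).** *Let $U\subset\mathbb R^n$ be a subspace whose orthogonal projection $\Pi$ has all diagonal entries equal to $\beta\in(0,\theta/12]$. Let $J$ be a skew-symmetric operator on $U$ with $\|J\|\le\pi$. Let $k\ge2$ be even, and suppose that the polynomials $\sum_\ell\xi_\ell^{2i}$, $1\le i\le k/2$, are invariant on $U$ under $\xi\mapsto e^{tJ}\xi$. Then for $0<\tau\le1$, the vector $X=\Pi(x_0+\tau z)$ satisfies*
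$$\mathrm{TV}(X,e^JX)\le C\sqrt n\Big(\frac{2k\beta}\theta\Big)^{k/2}+Cn^2\Big(\frac k{\tau^2}\Big)^{k/2}e^{-\theta/(8\beta)}.$$

**Proof.** See Appendix C.1. ∎

The first term does not involve $\tau$, because the Gaussian amplitudes of $x_0$ supply the smoothing. It also grows like $\sqrt n$. A factor $n$ in its place would halve the final exponent.

**Theorem 4.4 (Two indistinguishable kernels).** *Assume* (N), *and suppose that a $(k,\mu)$-design of size $m$ exists. Then there are $a,a'\in\mathcal A(\mu)$ with $\operatorname{dist}(a,a')\ge1$ whose observations are within total variation $1/4$ whenever*
$$6p\le n\le\Big(\frac K{mL^{11}}\Big)^k.$$

**Proof.** See Appendix C.2. ∎

**The lower bound in Theorem 3.1.** No estimate is within distance $1/3$ of both $a$ and $a'$. For $n$ in the range above, the two success probabilities therefore sum to at most $5/4$, which is less than $4/3$. Hence $n^\star\ge(K/(mL^{11}))^k$.

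Put $X_0=K\mu^2/L^{14}\le p$. We claim that $n^\star\ge X_0^{k_0}p^{-2}$. This is trivial if $X_0<1$ or $k_0<2$. Otherwise, apply Lemma 4.2 with the largest even $k\le k_0$. Taking logarithms and using $\log X_0\le L$ gives
$$\frac{\log n^\star}L\ge\frac{\log X_0-6\log L}{\min\{1+2\nu,40\}\log(1/\mu)}-2=\frac{\gamma-2-20\nu}{\min\{1+2\nu,40\}}-2.\qquad∎$$

## 5 Provable Algorithm

### 5.1 Estimating One Cumulant Tensor

The scalar $\kappa_k$ vanishes at some values of $\theta$. Call an even order $k$ *admissible* if $|\kappa_k|\ge\theta(2L)^{-k}$.

**Lemma 5.1.** *For every even $k\ge4$, at least one of $k$ and $k+2$ is admissible.*

**Proof.** See Appendix A.1. ∎

Fix an admissible $k=2j+4$ with $j\ge1$. Translates of $W$ by multiples of $6p$ give $kN$ independent copies of $y|_W$, where $N=\lfloor n/(6pk)\rfloor$. Label them $Y_{i,s}$ and set
$$Z_i=\sum_{s=1}^ke^{2\pi\mathrm is/k}\,Y_{i,s},\qquad \widehat T=\frac1{Nk\kappa_k}\sum_{i=1}^N\operatorname{Re}Z_i^{\otimes k}.$$
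The algorithm never stores $\widehat T$. It draws independent vectors $g_{t,s}\sim\mathcal N(0,I_W)$ and uses the sketch
$$\psi(u)=D^{-1/2}\Big(\prod_{s=1}^j\langle g_{t,s},u\rangle\Big)_{t=1}^D .$$
For $c\in\mathbb R^D$, define the symmetric matrices
$$\widehat A(c)=\frac1{Nk\kappa_k}\sum_{i=1}^N\operatorname{Re}\Big[\Big(\sum_{t\in W_0}Z_{i,t}^2\Big)\langle c,\psi(Z_i)\rangle^2Z_iZ_i^\top\Big],$$
$$A(c)=\sum_\ell\rho_\ell\,\langle c,\psi(u_\ell)\rangle^2\,u_\ell u_\ell^\top,\qquad \rho_\ell=\sum_{t\in W_0}u_{\ell,t}^2 .$$
The weights $\rho_\ell\in[0,1]$ remove every truncated shift. They equal $1$ for $|\ell|<p$ and vanish for $|\ell|>2(p-1)$. We identify $A$ and $\widehat A$ with their four-way arrays of coefficients.

**Lemma 5.2.** *Let $V_k=p^3(200k^2KL^2)^k$. Then $\mathbb E\|\widehat T-T\|_F^2\le V_k/n$ and $\mathbb E\|\widehat A-A\|_F^2\le V_k/n$.*

**Proof.** See Appendix A.2. ∎

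### 5.2 Selecting a Single Shift

The matrix $A(c)$ is a nonnegative combination of the matrices $u_\ell u_\ell^\top$. We seek a vector $c$ that makes it nearly rank one. A random direction breaks the shift symmetry, and a generalized eigenproblem then concentrates the weight on the favored shift.

> **Algorithm 1.** *Input:* $y,p,\theta$, an admissible order $k=2j+4$, and parameters $\eta,\delta,\varepsilon$.
>
> **Selection.** Form $\widehat A$ with $D=\lceil400p3^j/\eta\rceil$, and put $Q(c)=\operatorname{tr}\widehat A(c)+\eta\|c\|_2^2$. Report failure if $Q$ is not positive definite. Repeat the following $\lceil10p^{4/\delta^2}\rceil$ times:
>
> 1. Draw $q\sim\mathcal N(0,I_W)$.
> 2. Maximize $q^\top\widehat A(c)q$ subject to $Q(c)=1$.
> 3. Record the top eigenvalue and a unit top eigenvector of $\widehat A(c)$.
>
> Let $v$ be the recorded eigenvector with the largest eigenvalue.
>
> **Refinement.** Repeat $\lceil\log_2(2/\varepsilon)\rceil$ times:
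> $$v\leftarrow P_{\mathbb S}\Big[\widehat T(v,\dots,v,\cdot)-\sum_{\ell\ne0}\langle v,s_\ell v\rangle^{k-1}P_Ws_\ell v\Big].$$
> *Output:* $\widehat a=v$.

The order that selection needs is governed by
$$\eta_j(a_0)=\frac{\sum_\ell r_\ell^{2j}(1-r_\ell^2)}{\sum_\ell r_\ell^{2j}} .$$
For $a_0\in\mathcal A(\mu)$ we have $\eta_j(a_0)\le2p\mu^{2j}$. This quantity can also be small for coherent kernels, since shifts that nearly coincide with $a_0$ contribute little to the numerator.

**Theorem 5.3 (Selection).** *Suppose that $\eta_j(a_0)\le\eta$, where $0<\eta\le10^{-3}$, and that $n\ge Cp^2\eta^{-4}V_k$. Take $\delta=\sqrt\eta$, or take $\delta=1/2$ if $a_0\in\mathcal A(1/2)$. With probability at least $0.97$, selection returns a vector within $22\sqrt\eta$ of a signed shift of $a_0$ supported in $W$.*

**Proof.** See Appendix D.1. ∎

### 5.3 Local Refinement

Raising $k$ to improve the accuracy would be expensive. Refinement keeps $k$ fixed and subtracts the predicted contribution of the other shifts.

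**Theorem 5.4 (Refinement).** *Let $a_0\in\mathcal A(\mu)$ and $220pk\mu^{k-2}\le1$. Let $u$ be a signed shift of $a_0$ supported in $W$. If a unit vector $v\in\mathbb R^W$ has $\|v-u\|_2\le\mu/(2k)$, then its update $v^+$ satisfies*
$$\|v^+-u\|_2\le\tfrac12\|v-u\|_2+4\|\widehat T-T\|_F .$$

**Proof.** See Appendix D.2. ∎

**Proof of Theorem 3.3.** Let $k$ be the least admissible order with
$$k\ge6+\frac{\log(pL^3)}{\log(1/\mu)}.$$
By Lemma 5.1, $k$ exceeds the right side by at most $4$, so $k\le2L$. Take $\eta=(\mu/44k)^2$ and $\delta=1/2$. For large $p$, the inequality $pL^3\mu^{k-6}\le1$ gives both $2p\mu^{2j}\le\eta$ and $220pk\mu^{k-2}\le1$. Moreover,
$$V_k\le p^3(KL^5)^k\le p^{\gamma+9\nu+13}L^{50},\qquad p^2\eta^{-4}\le Cp^{10}L^8 .$$
Theorem 5.3 therefore applies, and it gives initial error at most $\mu/(2k)$.

By Lemma 5.2 and Markov's inequality, $\|\widehat T-T\|_F\le\min\{\varepsilon,\mu/k\}/16$ with probability at least $0.99$. Theorem 5.4 then keeps every iterate within $\mu/(2k)$ of $u$. After $i$ steps the error is at most $2^{-i}+\varepsilon/2$.

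Since $j\le L$, both $D$ and the number of trials are polynomial in $p$. Forming $\widehat A$ costs $np^C$ operations, and so does each refinement step. ∎

## 6 Discussion

**Constants and practicality.** The additive constants in Theorem 3.1 are not optimized, and the theorem does not give the exact power of $p$ when $\gamma$ is bounded. Algorithm 1 establishes what is possible in polynomial time, but it is not a practical method. For constant $\mu$ and $K\le\operatorname{polylog}p$, the upper bound is $p^{O(\log\log p)}$, and we do not know that it is tight throughout that range.

**The role of noise.** The hard kernels have tiny spectral tails outside their bands. Assumption (N) hides these tails. Our lower bounds therefore say nothing about exact arithmetic on noiseless data. They do show that a noiseless method which beats them on all of $\mathcal A(\mu)$ must fail under noise of size $e^{-\log^3p}$.

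**Nonconvex formulations.** We do not analyze the bilinear Lasso, the other main question raised in [KZLW19]. Theorems 3.1 and 3.2 limit any noise-robust guarantee for it that is stated in terms of $\theta$ and $\mu$ alone. Stronger guarantees must use more about the kernel, as Theorem 3.4(b) does.

## A Cumulants of Bernoulli–Gaussian vectors

Write $M(h)=1-\theta+\theta e^h$. An entry of $x_0$ has moment generating function $M(s^2/2)$.

### A.1 Proof of Lemma 5.1

Expand $\log M(h)=\sum_sc_sh^s/s!$, so that $\kappa_{2s}=(2s-1)!!\,c_s$. Put $i=k/2\ge2$. It suffices to show that $\max\{|c_i|,|c_{i+1}|\}\ge\theta(2L)^{-k}$. We count zeros, as in Kolmogorov's comparison argument for Euler splines.

Define polynomials $E_s$ by $e^{xh}/M(h)=\sum_sE_s(x)h^s/s!$. Then $E_0=1$ and $E_s'=sE_{s-1}$. Let $e^\lambda=(1-\theta)/\theta$, so that $0\le\lambda\le L$. The identities
$$\frac{1-\theta}{M}+\frac{\theta e^h}{M}=1,\qquad (\log M)'=1-\frac{1-\theta}M$$
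give, for $s\ge1$,
$$E_s(1)=-e^\lambda E_s(0),\qquad c_{s+1}=-(1-\theta)E_s(0).$$

Choose $F(x)=e^{\lambda x}(\alpha\cos\pi x+\alpha'\sin\pi x)$ so that $G=E_i-F$ has $G(0)=G'(0)=0$. For $s<i$ we have $G^{(s)}(1)=-e^\lambda G^{(s)}(0)$. Hence $G|_{[0,1]}$ extends to a $C^{i-1}$ function on $\mathbb R$ with $G(x+1)=-e^\lambda G(x)$.

Both $G$ and $G'$ vanish at the integers, so $G'$ has at least two zeros in $[0,1)$. The zero sets of the derivatives are periodic, so Rolle's theorem gives the same for $G'',\dots,G^{(i-1)}$. Thus $G^{(i)}=i!-F^{(i)}$ vanishes somewhere in $(0,1)$, and
$$i!\le e^\lambda(\lambda+\pi)^i(|\alpha|+|\alpha'|).$$
Since $\alpha=E_i(0)$ and $\lambda\alpha+\pi\alpha'=iE_{i-1}(0)$,
$$|\alpha|+|\alpha'|\le\frac{i(\lambda+\pi)}{1-\theta}\max\{|c_i|,|c_{i+1}|\}.$$
The maximum is therefore at least $\theta(\lambda+\pi)^{-i-1}\ge\theta(2L)^{-k}$. ∎

### A.2 Proof of Lemma 5.2

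Write $Z=Z_1$. By independence and multilinearity, its cumulant tensor of order $i$ equals that of $y|_W$ multiplied by $\sum_{s=1}^ke^{2\pi\mathrm isi/k}$. This factor vanishes for $0<i<k$. The moment–cumulant formula then gives Good's identity
$$\mathbb EZ^{\otimes k}=k\kappa_kT.$$
Thus $\widehat T$ is unbiased. Given the sketch, $\widehat A$ and $A$ are the images of $\widehat T$ and $T$ under one real linear map, so $\widehat A$ is conditionally unbiased.

Let $S$ count the nonzero entries of $x_0$ at the $k(6p-5)$ sites that can affect $Z$. It is binomial with mean at most $6kK$. The recursion $\mathbb ES^i\le(\mathbb ES)\,\mathbb E(S+1)^{i-1}$ gives $\|S\|_{L^k}\le6kK+k\le7kK$.

Given the support of $x_0$, the vector $Z$ is centered Gaussian with mean squared norm at most $S+5kK$. Therefore
$$\mathbb E\|Z\|_2^{2k}\le(2k-1)!!\;\mathbb E(S+5kK)^k\le(12k^2K)^k .$$
Jensen's inequality gives $\mathbb E[\|\psi(Z)\|_2^4\mid Z]\le3^j\|Z\|_2^{4j}$. Both mean squared errors are consequently at most
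$$\frac{3^j(12k^2K)^k}{Nk^2\kappa_k^2}.$$
Now use $N\ge n/(12pk)$ and $|\kappa_k|\ge p^{-1}(2L)^{-k}$. ∎

## B Construction of designs (Proof of Lemma 4.2)

It suffices to treat the two ranges below, since $k_0$ is at most the larger of their upper endpoints.

### B.1 The range $k\le(L-6\log L)/(\log(1/\mu)+2\log L)$

**1. (A cyclic group with a generator of degree one.)** Let $H$ be the largest odd integer with $N:=2^H+1\le b/2$. Choose an integer $h$ with $16L/\mu\le2^h<32L/\mu$. For large $p$,
$$(h+1)k<H,\qquad H+2\le2L,\qquad h\le L.\tag{B.1}$$

Fix $\zeta\in\mathbb F_4\setminus\mathbb F_2$. Since $H$ is odd, $\mathbb F_{4^H}=\mathbb F_{2^H}\oplus\zeta\mathbb F_{2^H}$. The group $\mathbb F_{4^H}^\times/\mathbb F_{2^H}^\times$ is cyclic of order $N$. Each nontrivial class has a representative $\alpha+\zeta$ with $\alpha\in\mathbb F_{2^H}$. Choose $\alpha$ so that this class is a generator.

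The element $\alpha$ has degree $H$ over $\mathbb F_2$. Indeed, if it lay in a proper subfield $\mathbb F_{2^s}$, then $(\alpha+\zeta)^{2^s+1}$ would lie in $\mathbb F_{2^s}$, and the class would have order less than $N$.

For $P\in\mathbb F_4[t]$ with $P(\alpha)\ne0$, let $\operatorname{ind}P\in\mathbb Z/N$ be the discrete logarithm of the class of $P(\alpha)$. Let $\bar P$ denote the coefficientwise conjugate of $P$. We have $\operatorname{ind}(t+\zeta)=1$. Since $P\bar P\in\mathbb F_2[t]$, we also have $\operatorname{ind}\bar P=-\operatorname{ind}P$.

Write $P=P'+\zeta P''$ with $P',P''\in\mathbb F_2[t]$. Then $\operatorname{ind}P=0$ exactly when $P''(\alpha)=0$. Hence
$$\deg P<H\ \text{ and }\ \operatorname{ind}P=0\quad\Longrightarrow\quad P=\bar P.\tag{B.2}$$

**2. (The frequencies.)** Consider the monic irreducibles of degree $h$ in $\mathbb F_4[t]$ that are not self-conjugate. Pick one from each conjugate pair, and call them $P_1,\dots,P_m$. Put
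$$n_j=\operatorname{ind}P_j,\qquad f_j=\frac{n_j+\epsilon_j}N,$$
where the $\epsilon_j$ are independent and uniform on $[-\frac12,\frac12]$.

Let $\Lambda$ be the von Mangoldt function of $\mathbb F_4[t]$. Its sum over monic polynomials of degree $h$ is $4^h$. Proper prime powers contribute at most $\frac43 2^h$, and self-conjugate irreducibles contribute at most $2^h$. Thus $4^h/2\le2mh\le4^h$, which gives
$$64L/\mu^2\le m\le L^3/\mu^2 .$$

**3. (Property F1.)** Suppose that $\|c\|_1\le k$ and $\sum_jc_jn_j\equiv s\pmod N$ for some $|s|\le k$. Writing $x^\pm$ for positive and negative parts, set
$$P=(t+\zeta)^{s^-}(t+\bar\zeta)^{s^+}\prod_jP_j^{c_j^+}\bar P_j^{\,c_j^-}.$$
This polynomial has index zero and degree at most $(h+1)k<H$. By (B.2), $P=\bar P$, and unique factorization forces $c=0$.

For $c\ne0$, the integer $\sum_jc_jn_j$ is therefore at distance more than $k$ from $N\mathbb Z$. Since $|\sum_jc_j\epsilon_j|\le k/2$, we obtain $\|\sum_jc_jf_j\|_{\mathbb T}\ge k/(2N)\ge k/b$.

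**4. (Property F2.)** We use Weil's bound [Ros02, Chapter 4]: a nontrivial Dirichlet character $\chi$ of $\mathbb F_q[t]$ with modulus of degree $H$ satisfies
$$\Big|\sum_{P\text{ monic},\ \deg P=h}\Lambda(P)\chi(P)\Big|\le(H-1)q^{h/2}.$$
Evaluation at $\alpha$ maps $\mathbb F_4[t]$ onto $\mathbb F_{4^H}$. If $N\nmid\ell$, then $\chi(P)=\exp(2\pi\mathrm i\ell\operatorname{ind}P/N)$ is therefore a nontrivial character modulo the minimal polynomial of $\alpha$. Removing the exceptional terms counted in Step 2 gives
$$\Big|\frac1m\sum_j\cos\frac{2\pi\ell n_j}N\Big|\le\frac{(H+2)2^h}{2mh}\le2(H+2)2^{-h}\le\frac\mu4 .$$
The perturbations handle the remaining lags, because
$$\mathbb E\cos(2\pi\ell f_j)=\cos\frac{2\pi\ell n_j}N\cdot\frac{\sin(\pi\ell/N)}{\pi\ell/N}$$
vanishes at nonzero multiples of $N$. The average in (F2) thus has mean of magnitude at most $\mu/4$ for every $\ell\ne0$. By Hoeffding's inequality, (F2) fails with probability at most $2pe^{-m\mu^2/32}\le2/p<1$.

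### B.2 The range $k\le L/(40\log(1/\mu))$

Take $m=\lceil8\mu^{-2}\log(8p)\rceil\le10L/\mu^2$ independent uniform frequencies. Property (F2) fails with probability at most $2pe^{-m\mu^2/8}\le1/4$.

Put $x=\mu^{10}\le\mu^2/256$. The number of $c\in\mathbb Z^m$ with $\|c\|_1\le k$ is at most
$$x^{-k}\Big(\frac{1+x}{1-x}\Big)^m\le x^{-k}e^{3xm}\le\sqrt p .$$
For $c\ne0$, the sum $\sum_jc_jf_j$ is uniform modulo one. So (F1) fails with probability at most $2k\sqrt p/b<1/2$. ∎

## C Analysis of indistinguishability

### C.1 Proof of Lemma 4.3

For a function $\Psi$ on $U$, let $\|\Psi\|_*$ be the $L^1$ norm of its inverse Fourier transform. For a tensor $S$ of order $s$ and a matrix $\Sigma\succeq\lambda I$,
$$\big\|\langle S,\xi^{\otimes s}\rangle e^{-\xi^\top\Sigma\xi/2}\big\|_*\le\sqrt{s!}\;\lambda^{-s/2}\|S\|_F .\tag{C.1}$$
Indeed, after whitening, the inverse transform is, up to a unimodular constant, the standard Gaussian density times the Hermite polynomial with coefficient tensor $S'=(\Sigma^{-1/2})^{\otimes s}S$. That polynomial has Gaussian $L^2$ norm at most $\sqrt{s!}\,\|S'\|_F$.

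**1. (Differentiate along the rotation.)** Put $j=k/2$, $v_\ell=\Pi e_\ell$ and $h_\ell(\xi)=-\frac12\langle\xi,v_\ell\rangle^2$. Then $\|v_\ell\|_2^2=\beta$ and $\sum_\ell v_\ell v_\ell^\top=I$ on $U$. The characteristic function of $X$ is
$$\Phi(\xi)=e^{-\tau^2\|\xi\|^2/2}\prod_\ell M(h_\ell).$$
Let a dot denote differentiation along the vector field $J\xi$. Since $\Phi$ is a Schwartz function and rotations preserve $\|\cdot\|_*$, we have $\mathrm{TV}(X,e^JX)\le\frac12\|\dot\Phi\|_*$. Here
$$\dot\Phi=\Phi\sum_\ell\dot h_\ell\,\frac{\theta e^{h_\ell}}{M(h_\ell)},\qquad \dot h_\ell=\langle\xi,v_\ell\rangle\langle\xi,Jv_\ell\rangle .$$

**2. (Cancel the low orders.)** The invariance hypothesis gives $\sum_\ell\dot h_\ell h_\ell^s=0$ for $0\le s<j$. Let $P(h)=\sum_{s<j}P_sh^s$ be the Taylor polynomial of $\theta e^h/M(h)$, and define the entire function
$$R(h)=\theta e^h-P(h)M(h)=\sum_{i\ge j}R_ih^i .$$
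Subtracting $\Phi\sum_\ell\dot h_\ell P(h_\ell)=0$ yields
$$\dot\Phi=e^{-\tau^2\|\xi\|^2/2}\sum_\ell\dot h_\ell R(h_\ell)\prod_{\ell'\ne\ell}M(h_{\ell'})=\mathbb E_\omega\Psi_\omega,$$
where
$$\Psi_\omega=e^{-\xi^\top\Sigma_\omega\xi/2}\sum_\ell\frac{1-\omega_\ell}{1-\theta}\,\dot h_\ell R(h_\ell),\qquad \Sigma_\omega=\tau^2I+\sum_\ell\omega_\ell v_\ell v_\ell^\top .$$
All terms of $\Psi_\omega$ share one Gaussian factor. This lets us bound their sum in $L^2$.

On the disc $|h|\le1/2$ we have $|\theta e^h/M(h)|\le3\theta\le3/2$. Cauchy's estimate gives $|P_s|\le\frac32 2^s$. Hence, for $i\ge j$,
$$|R_i|=\theta\Big|\frac1{i!}-\sum_{s<j}\frac{P_s}{(i-s)!}\Big|\le\frac{4\theta(2i)^{j-1}}{i!}.\tag{C.2}$$

**3. (Typical supports.)** Suppose that $\Sigma_\omega\succeq\frac\theta2I$. We can write
$$\sum_\ell\frac{1-\omega_\ell}{1-\theta}\dot h_\ell h_\ell^i=\Big(-\frac12\Big)^i\langle S_i,\xi^{\otimes(2i+2)}\rangle,\qquad S_i=\sum_\ell\frac{1-\omega_\ell}{1-\theta}\,v_\ell^{\otimes(2i+1)}\otimes Jv_\ell .$$
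Using $|\Pi_{\ell\ell'}|\le\beta$ and $\sum_{\ell,\ell'}\Pi_{\ell\ell'}^2=n\beta$, we obtain, for $i\ge1$,
$$\|S_i\|_F^2\le4\pi^2\beta\sum_{\ell,\ell'}|\Pi_{\ell\ell'}|^{2i+1}\le4\pi^2n\beta^{2i+1}.$$
Combine this with (C.1), (C.2) and $\sqrt{(2i+2)!}\le2^{i+1}(i+1)!$. The result is
$$\|\Psi_\omega\|_*\le32\pi\sqrt n\sum_{i\ge j}(2i)^j\Big(\frac{2\beta}\theta\Big)^i\le64\pi\sqrt n\Big(\frac{2k\beta}\theta\Big)^{k/2}.$$
The last step holds because consecutive terms have ratio at most $2e\beta/\theta<1/2$. This absolute convergence also justifies inverting the series term by term.

**4. (Exceptional supports.)** The matrix Chernoff bound [Tro12] applies to sums of independent positive semidefinite matrices of norm at most $\beta$ and dimension at most $n$. If the sum has mean $\theta I$, its least eigenvalue is below $\theta/2$ with probability at most $ne^{-\theta/(8\beta)}$. This bounds the probability that Step 3 does not apply.

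For any $\omega$, write $R(h)=\theta e^h(1-P(h))-(1-\theta)P(h)$. This expresses $\Psi_\omega$ as a combination of terms $\dot h_\ell h_\ell^s$ with $s<j$, each multiplied by a Gaussian factor with $\Sigma\succeq\tau^2I$. The absolute coefficients sum to at most $Cn2^j$. By (C.1), each term has norm at most $2\pi j!\,\tau^{-2j}$. Thus $\|\Psi_\omega\|_*\le Cn(k/\tau^2)^{k/2}$ for every $\omega$. Averaging over $\omega$ proves the lemma. ∎

### C.2 Proof of Theorem 4.4

Call a quantity *negligible* if it is at most $p^C2^{-d}$. By (F1), the $2m$ open arcs of radius $1/b$ centered at the points $\pm f_j$ are disjoint. We call them bands. In particular, $m\le p$.

**1. (Coherence and distance.)** The Fourier transform of (4.2) is
$$\frac1{\sqrt{2m}\,\|w\|_2}\sum_j\big[e^{\mathrm i\phi_j}\widehat w(f-f_j)+e^{-\mathrm i\phi_j}\widehat w(f+f_j)\big].\tag{C.3}$$
By (4.1), products of distinct terms are negligible. Up to a negligible error, Parseval's identity therefore gives
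$$\langle a^\phi,s_\ell a^{\phi'}\rangle=\frac{\langle w,s_\ell w\rangle}{\|w\|_2^2}\cdot\frac1m\sum_j\cos(2\pi\ell f_j+\phi_j-\phi_j').$$
So $\|a^\phi\|_2$ differs negligibly from one. By (F2), $P_{\mathbb S}a^\phi\in\mathcal A(\mu)$ for every $\phi$.

Take $\phi'=0$ and choose $\phi$ uniformly at random. With probability at least $1-4pe^{-m/32}>0$, the average of cosines has magnitude at most $1/4$ for all $|\ell|<p$. Fix such a $\phi$. The kernels $a=P_{\mathbb S}a^0$ and $a'=P_{\mathbb S}a^\phi$ have $\operatorname{dist}(a,a')\ge1$.

**2. (Removing the tails.)** Define $\widetilde a^\phi\in\mathbb R^n$ through its discrete Fourier transform. At a grid frequency inside a band, keep only that band's term in (C.3). At all other grid frequencies, use zero. Define $\widetilde a^0$ in the same way.

The operator norms $\|C_{a'}-C_{\widetilde a^\phi}\|$ and $\|C_a-C_{\widetilde a^0}\|$ are negligible. Conditioning on $x_0$ shows that either replacement changes the law of $y$ by at most $\sqrt n\,p^C2^{-d}/\sigma$ in total variation. This is $o(1)$, by (N) and $n\le p^{2L}$.

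**3. (Reduction to a rotation.)** Let $U$ consist of the real vectors whose discrete Fourier transform is supported in the bands. Its projection $\Pi$ is circulant. Each band contains at most $3n/b$ grid points, so the diagonal of $\Pi$ satisfies
$$\beta\le6m/b\le7mL^5/p.\tag{C.4}$$
Let $J$ act by multiplication with $\pm\mathrm i\phi_j$ on the band at $\pm f_j$. Put $\widetilde C=C_{\widetilde a^0}$. Then $\widetilde C=\widetilde C\Pi$, $C_{\widetilde a^\phi}=\widetilde Ce^J\Pi$ and $\|\widetilde C\|\le\sqrt p$.

Set $\tau=\sigma/\sqrt p$ and $X=\Pi(x_0+\tau z)$. Let $z'$ be an independent centered Gaussian vector with covariance $\sigma^2I-\tau^2\widetilde C\widetilde C^\top\succeq0$. The two modified observations have the laws of $\widetilde CX+z'$ and $\widetilde Ce^JX+z'$. Their total variation distance is at most $\mathrm{TV}(X,e^JX)$.

**4. (Invariance.)** Let $\xi\in U$ and $2i\le k$. The sum $\sum_\ell\xi_\ell^{2i}$ is a linear combination of products of $2i$ Fourier coefficients of $\xi$, whose frequencies add to zero modulo one.

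For one such product, let $c_j$ be the number of its frequencies in the band at $f_j$, minus the number in the band at $-f_j$. Then $\|c\|_1\le k$ and $\|\sum_jc_jf_j\|_{\mathbb T}<k/b$. By (F1), $c=0$. The rotation $e^{tJ}$ multiplies the product by $\exp(\mathrm it\sum_jc_j\phi_j)=1$, as Lemma 4.3 requires.

**5. (Conclusion.)** If the stated range of $n$ is nonempty, then $K>mL^{11}$. By (C.4), $\beta/\theta\le7mL^5/K\le7L^{-6}$. Lemma 4.3 now gives
$$\mathrm{TV}(X,e^JX)\le C(14kL^{-6})^{k/2}+\exp\big(CL^4-L^6/56\big)=o(1).$$
Together with Step 2, this proves the theorem. ∎

## D Analysis of the algorithm

### D.1 Proof of Theorem 5.3

All sums in this proof run over $|\ell|\le2(p-1)$. For these indices, $u_\ell=s_\ell a_0$ is a unit vector. Write $e_\ell=1-r_\ell^2$ and $G_\ell=\langle\psi(u_0),\psi(u_\ell)\rangle$.

**1. (Estimation and sketching errors.)** The variable $G_\ell$ has mean $r_\ell^j$ and variance at most $3^j/D$. By Lemma 5.2 and Markov's inequality, with probability at least $0.98$,
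$$\|\widehat A-A\|_F\le\frac{\eta^2}{6p},\qquad \sum_\ell(G_\ell-r_\ell^j)^2\le\eta .\tag{D.1}$$
Assume (D.1). Then $|\operatorname{tr}\widehat A(c)-\operatorname{tr}A(c)|\le\eta^2\|c\|_2^2$, so $Q(c)\ge\operatorname{tr}A(c)+\frac\eta2\|c\|_2^2$. Write $\alpha_\ell=\rho_\ell\langle c,\psi(u_\ell)\rangle^2\ge0$. Whenever $Q(c)=1$, we have
$$\sum_\ell\alpha_\ell\le1,\qquad \|\widehat A(c)-A(c)\|_F\le\frac\eta{3p}.\tag{D.2}$$

**2. (A favorable direction.)** Decompose a trial vector as $q=tu_0+q^\perp$. With probability at least $1/2$,
$$\|q^\perp\|_2^2\le20p\qquad\text{and}\qquad|\langle q^\perp,u_\ell\rangle|\le2\sqrt{Le_\ell}\ \text{ for all }\ell .$$
Independently, $t\ge2\sqrt L/\delta$ with probability at least $p^{-4/\delta^2}$. So with probability at least $1-e^{-5}>0.99$, some trial has all these properties.

Rescale that $q$ by $1/t$, which does not change the maximizer $c$. Then $\|q\|_2^2\le6p$ and $|\langle q,u_\ell\rangle-r_\ell|\le\delta\sqrt{e_\ell}$. We claim that
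$$1-2e_\ell-\eta\le\langle q,u_\ell\rangle^2\le1-\tfrac18e_\ell+3\eta .\tag{D.3}$$
For $\delta^2=\eta$, this follows from $2\delta\sqrt{e_\ell}\le\min\{e_\ell+\eta,\ e_\ell/2+2\eta\}$. For $\delta=1/2$ and $a_0\in\mathcal A(1/2)$, every $\ell\ne0$ has $e_\ell\ge3/4$ and $\langle q,u_\ell\rangle^2\le(\frac12+\frac{\sqrt3}4)^2<\frac78$. The case $\ell=0$ is immediate.

**3. (A test vector.)** Let $c_0=\psi(u_0)$ and $S=\operatorname{tr}A(c_0)=\sum_\ell\rho_\ell G_\ell^2$. Since $\rho_\ell=1$ for $|\ell|<p$, (D.1) gives $\|c_0\|_2^2\le2$ and $S\ge\frac12\sum_\ell r_\ell^{2j}\ge\frac12$. Using $\eta_j(a_0)\le\eta$, we also get
$$\sum_\ell\rho_\ell G_\ell^2e_\ell\le2\sum_\ell r_\ell^{2j}e_\ell+2\eta\le8\eta S .$$
The lower bound in (D.3) yields
$$q^\top\widehat A(c_0)q\ge(1-17\eta)S-2\eta^2\ge(1-18\eta)S.$$
Also $Q(c_0)\le S+2(\eta+\eta^2)\le(1+5\eta)S$. The optimal value in this trial is therefore at least $1-23\eta$.

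**4. (The maximizer concentrates.)** Let $c$ be the maximizer. By (D.2), $\sum_\ell\alpha_\ell\langle q,u_\ell\rangle^2\ge1-25\eta$. The upper bound in (D.3) gives $\sum_\ell\alpha_\ell(1-e_\ell/8)\ge1-28\eta$. Hence
$$u_0^\top A(c)u_0=8\sum_\ell\alpha_\ell\Big(1-\frac{e_\ell}8\Big)-7\sum_\ell\alpha_\ell\ge1-224\eta .$$
This trial records an eigenvalue of at least $1-225\eta$.

**5. (A large eigenvalue certifies a shift.)** The winning trial records an eigenvalue at least as large. By (D.2), its weights and its eigenvector $v$ satisfy $\sum_\ell\alpha_\ell\langle v,u_\ell\rangle^2\ge1-226\eta$. The weights sum to at most one, so some $\ell$ has $\langle v,u_\ell\rangle^2\ge1-226\eta$. For that $\ell$, $\min_\pm\|v\pm u_\ell\|_2^2\le452\eta\le22^2\eta$. ∎

### D.2 Proof of Theorem 5.4

Put $\Delta=\|v-u\|_2$. Since $k$ is even,
$$T(v,\dots,v,\cdot)=\sum_\ell\langle v,s_\ell u\rangle^{k-1}P_Ws_\ell u.$$
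The vector normalized in the update is thus $\langle v,u\rangle^{k-1}u+E$, where
$$\|E\|_2\le\|\widehat T-T\|_F+\sum_{0<|\ell|<5p}\big\|\langle v,s_\ell u\rangle^{k-1}s_\ell u-\langle v,s_\ell v\rangle^{k-1}s_\ell v\big\|_2 .$$
In each summand, the two inner products have magnitude at most $\mu+2\Delta\le\mu(1+1/k)$, and they differ by at most $\Delta$. Each summand is therefore at most $k(\mu+2\Delta)^{k-2}\Delta\le ek\mu^{k-2}\Delta$. The whole sum is at most $10epk\mu^{k-2}\Delta\le\Delta/8$.

Finally, $\langle v,u\rangle^{k-1}=(1-\Delta^2/2)^{k-1}\ge1/2$. The inequality $\|P_{\mathbb S}x-u\|_2\le2\|x-u\|_2$ now gives $\|v^+-u\|_2\le4\|E\|_2$. ∎

### D.3 Proof of Theorem 3.4

Let $S_i=\sum_\ell r_\ell^{2i}$, so that $1-\eta_i=S_{i+1}/S_i$. By Cauchy–Schwarz, this ratio is nondecreasing in $i$. Hence $(1-\eta_j)^j\ge S_{j+1}/S_1$, and
$$\eta_j\le\frac1j\log\frac{S_1}{S_{j+1}}.$$
We apply Theorem 5.3 with $\eta=(\varepsilon/22)^2$ and $\delta=\sqrt\eta$. By Lemma 5.1, increasing $j$ by at most one makes the order admissible.

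(a) Every kernel has $S_1\le2p$ and $S_{j+1}\ge1$. So $j=\lceil\log(2p)/\eta\rceil$ suffices.

(b) Young's inequality gives $S_1\le\|a_0\|_1^2$. Put $\Delta=\|a_0-s_1a_0\|_2$, so that $r_\ell\ge1-\ell^2\Delta^2/2$. Then $r_\ell^{2j+2}\ge1/2$ for $|\ell|\le x:=1/(\Delta\sqrt{2j+2})$. There are at least $x$ such integers, so $S_{j+1}\ge x/2$. Consequently $\eta_j\le j^{-1}\log(4B\sqrt j)$, and a value of $j$ depending only on $B$ and $\varepsilon$ suffices.

In both cases, substituting $k=2j+4$ into $V_k$ and $D$ gives the stated length and running time. ∎

## E Recovery of the sparse signal (Proof of Theorem 3.2)

**Part (a).** Run Algorithm 1 with $\varepsilon=\mu$. With probability at least $0.95$, it returns $\widehat a$ with $\|\widehat a-u\|_2\le\mu$, where $u$ is a signed shift of $a_0$ supported in $W$. Let $x'$ be the signed shift of $x_0$ for which $u*x'=a_0*x_0$.

With probability $1-O(1/n)$, every interval of length $6p$ contains at most $CK\log n$ nonzero entries of $x_0$. Condition on such a support. Each variable $\langle s_ta_0,y\rangle-x_{0,t}$ is centered Gaussian with variance at most $C\mu^2K\log n+\sigma^2$. Each segment of $y$ of length $5p$ is centered Gaussian with mean squared norm at most $CK\log n$.

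Gaussian tail bounds and a union bound control all these variables and segments at once. Writing $\widehat a=u+(\widehat a-u)$, we conclude that, outside an additional event of probability $O(1/n)$,
$$\max_t|\langle s_t\widehat a,y\rangle-x_t'|\le\lambda:=C\big(\mu\sqrt K\log n+\sigma\sqrt{\log n}\big).$$
Set $\widehat x_t=\langle s_t\widehat a,y\rangle$ when this number has magnitude greater than $\lambda$, and set $\widehat x_t=0$ otherwise. Then $\operatorname{supp}\widehat x\subseteq\operatorname{supp}x'$ and $\|\widehat x-x'\|_\infty\le2\lambda$.

**Part (b).** As in Appendix B.2, choose $m\le10L/\mu^2$ frequencies satisfying (F2). Property (F1) is not needed. By the Fejér–Riesz theorem, there is a real kernel $a_0$ of length $p$ with power spectrum
$$\frac1{2m\|w\|_2^2}\sum_j\big(|\widehat w(f-f_j)|^2+|\widehat w(f+f_j)|^2\big).$$
Its autocorrelation is
$$r_\ell=\frac{\langle w,s_\ell w\rangle}{\|w\|_2^2}\cdot\frac1m\sum_j\cos(2\pi\ell f_j),$$
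so it has unit norm and belongs to $\mathcal A(\mu)$.

Outside the arcs of radius $1/b$ around the points $\pm f_j$, the power spectrum is at most $p4^{-d}\le\sigma^2/100$. By the count in (C.4) and the hypothesis $K\mu^2\ge L^7$, these arcs contain at most $\theta n/10$ grid frequencies. So $C_{a_0}^\top C_{a_0}$ has at most $\theta n/10$ eigenvalues above $\sigma^2/100$. By interlacing, the same holds for each of its principal submatrices.

The support $S$ of $x_0$ has $|S|\ge0.9\theta n$, except with probability $e^{-c\theta n}$. Given $S$ and $y$, the vector $x_{0,S}$ is Gaussian with covariance
$$\big(I+\sigma^{-2}(C_{a_0}^\top C_{a_0})_{S,S}\big)^{-1}.$$
On that event, this matrix has at least $0.8\theta n$ eigenvalues exceeding $0.99$. For any estimator, $\|\widehat x-x_0\|_2^2$ then stochastically dominates $0.99\,\chi^2_{\lceil0.8\theta n\rceil}$. Hence
$$\mathbb P\big[\|\widehat x-x_0\|_2^2\le\theta n/2\big]\le2e^{-c\theta n}.$$
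Apply this to the $2n$ signed shifts of $\widehat x$. Since $\theta n\ge L^7n/p$, the total probability is at most $4ne^{-c\theta n}\le1/n$. ∎
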